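\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mass}{\mathbf{M}}
\DeclareMathOperator{\Tub}{Tub}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\HG}{H}

\begin{document}

\title[Fundamental classes from random samples]{Recovering Fundamental Classes and their Lipschitz Images from Random Samples, with no Condition Number on the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

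\begin{abstract}
Let $\cX$ be a closed connected oriented submanifold of Euclidean space, of dimension $k\ge2$, with no bound on its curvature or reach. Let $D$ be its volume divided by that of a $k$-dimensional ball of radius $r$. We show that, with high confidence, the union of the $r$-balls about $(1+o(1))D\log D$ uniformly sampled points contains a cycle homologous to $\cX$ within the $r$-neighborhood of $\cX$. The leading constant is optimal, the ambient dimension plays no role, and the sample need not be dense. Consequently, two $\kappa$-Lipschitz functions on $\cX$ which agree on the sample send the fundamental class to the same class, provided that their target is a retract of its $\kappa r$-neighborhood. They induce the same map on cohomology in every degree if no homology class of $\cX$ dies in its $r$-neighborhood, and they are homotopic if the target is $(k-1)$-connected. We also find the asymptotically sharp worst-case number of samples which determines the degree of a map from a given domain to the sphere. For simply connected target manifolds, we characterize the pairs of homotopy classes which can be told apart when only the volume of the domain is bounded. The main tool is mean curvature flow.
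\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Guarantees for topological inference usually come in two steps. One shows that a large random sample is dense in the underlying space, and then that a dense sample captures its topology. Both steps use the local geometry of the space. In the work of Niyogi, Smale and Weinberger \cite{NSW}, that geometry is measured by the \emph{condition number} $1/\tau_\cX$ of a submanifold $\cX\subset\R^n$. Here $\tau_\cX$, also called the reach, is the radius of the largest embedded open normal tube. Ferry, Mischaikow and Nanda extended this theory from spaces to functions.

\begin{thm}[{\cite[Thm.~1.2]{FMN}}]\label{thm:fmn}
Let $f:\cX\to\cY$ be a $\kappa$-Lipschitz function between compact submanifolds of Euclidean spaces with condition numbers $1/\tau_\cX$ and $1/\tau_\cY$. Choose radii with $\epsilon_\cX<\tau_\cX/2$ and $4\kappa\epsilon_\cX<\epsilon_\cY<\tau_\cY/2$. Given sufficiently large uniform samples from $\cX$ and $\cY$, and the values of $f$ on the first, one can construct a simplicial map between the nerves of the balls of these radii which recovers the homotopy class of $f$ with high probability.
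\end{thm}

Write $\omega_k$ and $\sigma_k$ for the volumes of the unit $k$-ball and the unit $k$-sphere. If $\cX$ has dimension $k$ and volume $V$, then the sample size required in \cite{FMN} exceeds
\begin{equation}\label{eq:old}
\frac{V}{\omega_k}\max\left\{\frac{8}{\tau_\cX},\frac{32\kappa}{\tau_\cY}\right\}^k
\end{equation}
times a logarithm. The target is often a known space of labels, such as a sphere or a rotation group. The domain is where the data live, and a single crease or narrow neck in it makes \eqref{eq:old} arbitrarily large.

We ask what survives if one assumes \emph{nothing} about the geometry of $\cX$ beyond its volume. The first of the two steps then fails outright: $\cX$ may contain long thin tubes and handles which no sample of a given size will see. We show that a substantial part of the conclusion nevertheless holds, and that it needs fewer samples than \eqref{eq:old}.

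Throughout, $\cX\subset\R^n$ is the image of a closed, connected, oriented smooth manifold of dimension $k\ge2$ under a bi-Lipschitz embedding. Every such $C^1$ submanifold qualifies, and the bi-Lipschitz constant never enters our bounds. We write $V$ for its volume and $[\cX]$ for its fundamental class. Homology is integral unless indicated otherwise. As in \cite{FMN}, Lipschitz constants refer to ambient distances. The open $r$-neighborhood of a set $P$ is $\Tub_r(P)$, and $\iota:\cX\to\Tub_r(\cX)$ is the inclusion. A finite set $S\subset\cX$ \emph{carries $\cX$ at scale $r$} if $\iota_*[\cX]$ is represented by a cycle in the union of balls $\Tub_r(S)$.

\begin{thm}\label{thm:carry}
Let $r>0$ and $\epsilon,\delta\in(0,1)$, and put $D=\max\{1,V/(\omega_kr^k)\}$. Let $S$ consist of $N$ independent uniform points of $\cX$. Suppose that either
\begin{enumerate}
\item[(a)] $N\ge C_0\,D\left(k^2\log(2kD)+\log(1/\delta)\right)$, or
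\item[(b)] $N\ge(1+\epsilon)\,D\left(\log(D/\delta)+C(k,\epsilon)\right)$,
\end{enumerate}
where $C_0$ is an absolute constant and $C(k,\epsilon)$ depends only on $k$ and $\epsilon$. Then $S$ carries $\cX$ at scale $r$ with probability at least $1-\delta$. The factor $1+\epsilon$ in \textup{(b)} cannot be replaced by $1-\epsilon$.
\end{thm}

For a fixed smooth manifold and $r\to0$, the number $D\log D$ is the classical threshold at which random balls cover \cite{FN}, and on a flat torus it is also the threshold for top-dimensional homology \cite{BW}. So, to leading order, no geometry is worse than the flat one.

Next we turn to functions. Let $\cY\subset\R^m$ be a compact set with a retraction $\pi:\Tub_\tau(\cY)\to\cY$. For instance, $\cY$ may be a submanifold with condition number $1/\tau$. Let $K_r(S)$ be the nerve of the open $r$-balls about $S$. For a point $a=(a_\xi)_{\xi\in S}$ of this nerve, written in barycentric coordinates, and a function $f:\cX\to\cY$, put
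\begin{equation}\label{eq:psi}
\alpha(a)=\sum_\xi a_\xi\,\xi,\qquad \psi_f(a)=\pi\Big(\sum_\xi a_\xi f(\xi)\Big).
\end{equation}
The reconstruction $\psi_f$ uses only the values of $f$ on $S$.

\begin{thm}\label{thm:maps}
Suppose that $S$ carries $\cX$ at scale $r$. Then there is a class $z\in\HG_k(K_r(S))$ with the following property. For every $\cY$ as above and every $\kappa$-Lipschitz $f:\cX\to\cY$ with $0<\kappa r\le\tau$, the map $\psi_f$ is defined, and
\begin{equation}\label{eq:graph}
(\alpha,\psi_f)_*z=(\iota,f)_*[\cX]\quad\text{in }\HG_k(\Tub_r(\cX)\times\cY).
\end{equation}
In particular $\psi_{f*}z=f_*[\cX]$. If $g:\cX\to\cY$ is $\kappa$-Lipschitz and agrees with $f$ on $S$, then
\begin{enumerate}
\item $(f,g)_*[\cX]=(f,f)_*[\cX]$ in $\HG_k(\cY\times\cY)$, and so $g_*[\cX]=f_*[\cX]$;
\item $g^*=f^*$ on $\HG^*(\cY;\Lambda)$ in every degree, for each commutative ring $\Lambda$ such that $\iota_*$ is injective on $\HG_*(\cX;\Lambda)$; and
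\item $g$ is homotopic to $f$ if $\cY$ is $(k-1)$-connected.
\end{enumerate}
\end{thm}

The hypothesis in (2) holds whenever $\cX$ is a retract of $\Tub_r(\cX)$. It also holds whenever $f_*$ is injective, for example when $f$ is a homotopy equivalence. Conclusion (3) covers all maps from surfaces to simply connected targets. With $r=\tau/\kappa$, Theorem~\ref{thm:carry}(a) removes $\tau_\cX$ from \eqref{eq:old} and replaces the factor $32^k$ by a polynomial in $k$.

The class $z$ depends on $\cX$ as well as on $S$, and this cannot be avoided (Remark~\ref{rem:unknown}). So we do not reconstruct $\cX$. Someone who knows $\cX$ can read $f_*[\cX]$ from the data. Someone who knows only $V$ can still be confident that every $\kappa$-Lipschitz function fitting the data has the properties listed above.

For the class $f_*[\cX]$ alone, we find the exact worst-case threshold.

\begin{thm}\label{thm:sharp}
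Let $\cY$ be as above, let $\kappa>0$ and $\epsilon,\delta\in(0,1)$, and put $D'=\max\{1,\kappa^kV/(\sigma_k\tau^k)\}$. If $S$ consists of
\[
N\ge(2+\epsilon)\,D'\left(\log(D'/\delta)+C(k,\epsilon)\right)
\]
independent uniform points, then with probability at least $1-\delta$ all $\kappa$-Lipschitz functions $f,g:\cX\to\cY$ which agree on $S$ satisfy $f_*[\cX]=g_*[\cX]$.

The constant $2$ is optimal for every $k\ge2$. For $\cY=\Sph^k$ and $\kappa=\tau=1$, there are smooth spheres $\cX$ with $D'$ arbitrarily large on which every rule for finding the degree from at most $(2-\epsilon)D'\log D'$ samples errs, for some $1$-Lipschitz $f$, with probability at least $1/3$. This holds even if the rule knows $\cX$.
\end{thm}

Some information is necessarily lost with the condition number. For simply connected targets, conclusion (1) of Theorem~\ref{thm:maps} describes exactly which pairs of homotopy classes can be confused.

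\begin{thm}\label{thm:converse}
Let $\cY\subset\R^m$ be a closed simply connected smooth submanifold, and $\cM$ a closed connected oriented smooth $k$-manifold. Suppose that $f,g:\cM\to\cY$ satisfy $(f,g)_*[\cM]=(f,f)_*[\cM]$. Then there is a number $V_0$ such that, for every $\eta>0$, some bi-Lipschitz copy $\cX$ of $\cM$ of volume at most $V_0$ admits $1$-Lipschitz functions homotopic to $f$ and $g$ which differ only on a fraction at most $\eta$ of its volume.
\end{thm}

For example, no sample size depending only on the volume and the Lipschitz constant determines the Hopf invariant of a map from a $3$-sphere to $\Sph^2$.

Since \cite{NSW,FMN}, the density needed under a reach bound has been determined sharply \cite{Att}, and other methods for sampled maps have been developed \cite{EJM,HKMP}. Reach can also be replaced by weaker feature sizes \cite{CCL}, or by lower bounds on the measure of small balls \cite{CGLM}. These guarantees all rest on a sample which is dense in the space.

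Our ideas come instead from filling inequalities \cite{BS,Gro83}, which have also been applied to extreme cycles in random \v{C}ech complexes \cite{BSk}. Guth \cite{Guth} proved that a closed Riemannian manifold has small filling radius if all its unit balls have volume below a dimensional constant. Our key Lemma~\ref{lem:heavy} is a Euclidean counterpart which has the sharp constant and also locates the surviving cycle. It is closely related to the waist inequalities of Almgren and Gromov \cite{Gro03}, and we borrow from Akopyan and Karasev \cite{AK} the use of Archimedes' projection to pass from spheres to balls. For an earlier use of weak mean curvature flow to prove sharp filling inequalities, see \cite{Sch}.

Section~\ref{sec:flows} collects the tools from geometric measure theory and states the key lemma. Sections~\ref{sec:classes} and~\ref{sec:functions} prove the sampling bounds for manifolds and for functions. Section~\ref{sec:noise} treats bounded noise, and Section~\ref{sec:limits} contains the lower bounds and Theorem~\ref{thm:converse}. The key lemma is proved in Section~\ref{sec:heavy}.

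\section{Currents and Flows}\label{sec:flows}

\subsection{Currents}

Our reference is \cite[Ch.~4 and 5]{Fed}. A \emph{chain} means a compactly supported integral current, and a \emph{cycle} is a chain without boundary. A chain $T$ has a mass measure $\|T\|$, a mass $\mass(T)$ and a support $\spt T$. The manifold $\cX$ defines a cycle whose mass measure is volume on $\cX$. Chains supported in an open subset of Euclidean space compute its integral homology, and an $L$-Lipschitz map multiplies the mass of a $q$-chain by at most $L^q$.

We use slicing in two standard forms. If $u$ is a real Lipschitz function, then for almost every $s$ the restriction of a chain $T$ to $\{u>s\}$ is a chain. Its boundary differs from the restriction of $\partial T$ by a chain in $\spt T\cap\{u=s\}$. If $u$ takes values in $\R^d$, then almost every slice of $T$ by a fiber of $u$ is a chain of dimension lower by $d$. It is supported in the intersection of $\spt T$ with that fiber, and slicing commutes with $\partial$ up to sign.

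Every $q$-cycle $Z$ in Euclidean space, $q\ge1$, bounds a chain $Q$ of least mass. If $x\in\spt Q$ has distance $s$ from $\spt Z$, then
\begin{equation}\label{eq:plateau}
\omega_{q+1}s^{q+1}\le\mass(Q)\qquad\text{and}\qquad\sigma_q s^q\le\mass(Z).
\end{equation}
The first inequality is the monotonicity formula for minimizers. The second is the theorem of Bombieri and Simon \cite{BS}.

\subsection{Flows}

An \emph{integral Brakke flow} of dimension $q$ is a family of Radon measures $(\mu_t)_{t\ge0}$ with two properties \cite{Bra,Ilm}. First, for almost every $t$, the measure $\mu_t$ is the weight of an integral $q$-varifold with tangent planes $P$ and square-integrable mean curvature $H\perp P$. Thus $\int(\operatorname{div}_PW+H\cdot W)\,d\mu_t=0$ for compactly supported $C^1$ vector fields $W$. Second, for every compactly supported $C^2$ function $\varphi(y,t)\ge0$,
\begin{equation}\label{eq:brakke}
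\int\varphi\,d\mu_b-\int\varphi\,d\mu_a\le\int_a^b\!\!\int\left(-\varphi|H|^2+\nabla\varphi\cdot H+\partial_t\varphi\right)d\mu_t\,dt .
\end{equation}
We need the following form of Ilmanen's existence theorem, which holds in every codimension.

\begin{thm}[{\cite[8.1]{Ilm}}]\label{thm:ilm}
For every $q$-cycle $T$ in Euclidean space there are an integral Brakke flow with $\mu_0=\|T\|$, and cycles $T_t$ defined for $t=0$ and almost every $t>0$, such that $T_0=T$ and $\|T_t\|\le\mu_t$. Moreover $T_s-T_t$ bounds a chain whose mass tends to zero with $|s-t|$, uniformly on bounded time intervals.
\end{thm}

The next lemma gathers the consequences that we use. They are versions of estimates of Brakke, Huisken and Ecker \cite{Bra,Hui,Eck}. We include the proof because the constants must not depend on the ambient dimension. Here and below, $B_r(x)$ is an open ball.

\begin{lem}\label{lem:flow}
Let $\mu=\|T\|$, let $t>0$ be a time at which $T_t$ is defined, and put $\rho=\sqrt{2qt}$.
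\begin{enumerate}
\item The cycles $T$ and $T_t$ are homologous in $\Tub_{2\rho}(\spt T)$.
\item Every $x\in\spt T_t$ satisfies $\int(4\pi t)^{-q/2}e^{-|y-x|^2/4t}\,d\mu(y)\ge1$.
\item Every $x\in\spt T_t$ satisfies $\mu(B_{2\rho}(x))\ge c_q\rho^q$, where $c_q=\frac18(2\pi/q)^{q/2}$.
\item For every finite set $A$ and all $s,R>0$,
\[
\left(1-\frac{s^2+\rho^2}{R^2}\right)\|T_t\|(\Tub_s(A))\le\mu(\Tub_R(A)).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We denote the time variable by $\theta$. Call a $C^2$ function $\varphi\ge0$ a \emph{subsolution} if $\partial_\theta\varphi\le\tr_P\nabla^2\varphi$ for every $q$-plane $P$. Let $\Psi$ be either the constant $1$ or the kernel $(4\pi(t_*-\theta))^{-q/2}e^{-|y-x|^2/4(t_*-\theta)}$, for $\theta<t_*$. In both cases
\[
\partial_\theta\Psi+\tr_P\nabla^2\Psi+|\nabla^\perp\Psi|^2/\Psi=0,
\]
where $\nabla^\perp$ is the component of the gradient normal to $P$. Apply \eqref{eq:brakke} to $\varphi\Psi$, and add the first variation identity for $W=\varphi\nabla\Psi-\Psi\nabla\varphi$. The integrand becomes
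\[
-\varphi\Psi\left|H-\nabla^\perp\Psi/\Psi\right|^2+\Psi\left(\partial_\theta\varphi-\tr_P\nabla^2\varphi\right).
\]
So $\int\varphi\Psi\,d\mu_\theta$ is nonincreasing for every subsolution with compact support.

The functions $u_a(y,\theta)=1-(|y-a|^2+2q\theta)/R^2$ satisfy $\partial_\theta u_a=\tr_P\nabla^2u_a$. Hence any nonnegative convex $C^2$ function of finitely many of them is a subsolution. Taking $\varphi=(u_a)_+^3$ with $R=\dist(a,\spt T)$ shows that $\spt\mu_\theta$ lies within $\sqrt{2q\theta}$ of $\spt T$. In particular, we may drop the requirement that $\varphi$ have compact support.

For (1), divide $[0,t]$ into short intervals with admissible endpoints, and fill each difference of consecutive cycles by a chain of least mass. By Theorem~\ref{thm:ilm} and the first inequality in \eqref{eq:plateau}, these fillings lie in $\Tub_{2\rho}(\spt T)$ once the intervals are short enough.

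At $\|T_t\|$-almost every $x$, the cycle $T_t$ has a tangent plane of multiplicity at least one. Apply monotonicity between the times $0$ and $t$ at such a point, and let $t_*\downarrow t$. For every subsolution we obtain
\[
\varphi(x,t)\le\int\varphi(y,0)\,(4\pi t)^{-q/2}e^{-|y-x|^2/4t}\,d\mu(y).
\]
By continuity this holds for all $x\in\spt T_t$. The choice $\varphi=1$ gives (2). The choice $\varphi=\left(2-(|y-x|^2+2q\theta)/\rho^2\right)_+^3$ gives (3), because $4\pi t=2\pi\rho^2/q$.

Finally, $\varphi=\max\{0,\max_{a\in A}u_a\}$ is a uniform limit of subsolutions, as one sees by mollifying the maximum function. So $\int\varphi\,d\mu_t\le\int\varphi\,d\mu_0$, which gives (4).
\end{proof}

\subsection{Heavy Balls}

The following lemma says that a cycle can be moved into the region where it is nearly as dense as a flat plane. Its proof is postponed to Section~\ref{sec:heavy}.

\begin{lem}[\bf Heavy Ball Lemma]\label{lem:heavy}
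Let $T$ be a $k$-cycle in $\R^n$, let $r>0$, and let $\theta\in(0,1)$. Then $T$ is homologous in $\Tub_r(\spt T)$ to a cycle supported in
\[
\cH=\left\{w\in\R^n:\|T\|(B_r(w))>\theta\,\omega_kr^k\right\}.
\]
\end{lem}

\begin{cor}\label{cor:rel}
Let $E$ be a $k$-chain with $\mass(E)<\omega_kr^k$. Then there is a chain $Q$ in $\Tub_r(\spt E)$ such that $E+\partial Q$ is supported in $\Tub_r(\spt\partial E)$.
\end{cor}

\begin{proof}
Choose $\theta<1$ with $\mass(E)<\theta\omega_kr^k$, and consider the cycle
\[
T=\{4r\}\times E-\{0\}\times E-[0,4r]\times\partial E
\]
in $\R\times\R^n$. An $r$-ball meets at most one of the two copies of $E$. So $\cH$ lies in $O=\R\times\Tub_r(\spt\partial E)$. The lemma gives a chain $Q'$ in $\Tub_r(\spt T)$ such that $\partial Q'-T$ is supported in $O$. Points of $\spt Q'$ at heights between $r$ and $3r$ also lie in $O$. Cut $Q'$ at a generic such height. The boundary of the lower part is $-\{0\}\times E$ plus a chain in $O$. Let $Q$ be the projection of this lower part to $\R^n$.
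\end{proof}

\section{Recovering Fundamental Classes from Samples}\label{sec:classes}

In this section $T$ is the cycle defined by $\cX$ and $\mu=\|T\|$. We prove that each of the two bounds in Theorem~\ref{thm:carry} suffices.

\subsection{A Bound Valid in All Dimensions}

By Lemma~\ref{lem:heavy}, it is enough for the sample to come close to the center of every heavy ball. The usual estimate for this event depends on $n$. A small margin in the radius removes that dependence. The argument combines double sampling \cite{HW} with the classical perceptron bound.

\begin{prop}\label{prop:net}
Let $s=r\sqrt{k/(k+1)}$, let $p\in(0,1)$, and let $N\ge8/p$. Put $J=100(k+1)^2$. The probability that some $w\in\R^n$ has $\mu(B_s(w))>pV$ and $B_r(w)\cap S=\emptyset$ is at most
\[
2\,(4N+1)^{J+2}\,2^{-pN/2}.
\]
\end{prop}

\begin{proof}
Scale so that $r=1$. We claim that any list $Z$ of $2N$ points has a family of at most $(4N+1)^{J+2}$ sublists with the following property. Whenever $B_s(w)$ meets $Z$, some member $Z_w$ of the family satisfies $Z\cap B_s(w)\subset Z_w\subset B_1(w)$.

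Given $w$, choose a point of $Z\cap B_s(w)$ as the origin, so that $|w|<1$. Put $\eta=1/(5(k+1))$ and start with $w'=0$. As long as some $y\in Z\cap B_2(0)$ has $|\langle y,w-w'\rangle|>\eta$, add $\pm\eta y/4$ to $w'$, using the sign of this inner product. Each step lowers $|w-w'|^2$ by at least $\eta^2/4$, so there are at most $4/\eta^2=J$ steps. At the end,
\[
\left|\,|y-w|^2-\left(|y|^2-2\langle y,w'\rangle+|w|^2\right)\right|\le2\eta\qquad\text{for }y\in Z\cap B_2(0).
\]
Since $s^2+4\eta<1$, the sublist
\[
Z_w=\left\{y\in Z\cap B_2(0):|y|^2-2\langle y,w'\rangle\le s^2+2\eta-|w|^2\right\}
\]
has the required property. There are $2N$ choices for the origin, then at most $(4N+1)^J$ for $w'$, and then at most $2N$ nonempty sublevel sets. This proves the claim.

Now draw an independent second sample $S'$ of size $N$. If a point $w$ as in the statement exists, then by Chebyshev's inequality $B_s(w)$ contains at least $pN/2$ points of $S'$ with conditional probability at least $1/2$. In that case some member of the family for $Z=S\cup S'$ has at least $pN/2$ points, all in $S'$. Condition on the unordered pairs formed by the $i$-th points of $S$ and $S'$. A given member of that size then lies in $S'$ with probability at most $2^{-pN/2}$. A union bound finishes the proof.
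\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:carry} under \textup{(a)}]
Apply Lemma~\ref{lem:heavy} with radius $s$ and $\theta=\sqrt e/2$. Since $(r/s)^k\le\sqrt e$, every $w\in\cH$ has $\mu(B_s(w))>\omega_kr^k/2\ge V/(2D)$. Take $p=1/(2D)$. For a large absolute constant $C_0$, condition (a) makes the bound in Proposition~\ref{prop:net} at most $\delta$. Outside that event we have $\cH\subset\Tub_r(S)$, so $S$ carries $\cX$.
\end{proof}

\subsection{The Sharp Bound}

A heavy ball may owe its mass to many unrelated fragments of $\cX$, and there can be too many such combinations for a sharp union bound. We therefore run the flow for a short time, which erases the thin parts of $\cX$. What the sample misses then falls into separate clusters of small mass.

\begin{prop}\label{prop:clusters}
Let $v>0$ and $\eta\in(0,1)$, and put $D_v=\max\{1,V/v\}$ and $e=\eta v^{1/k}$. Suppose that $N\ge D_v(\log(D_v/\delta)+C(k,\eta))$. Then, with probability at least $1-\delta$, the cycle $T$ is homologous in $\Tub_e(\cX)$ to a cycle $E_0+E_1+\dots+E_\ell$, where
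\begin{enumerate}
\item each $E_i$ is a chain in $\Tub_e(\cX)$;
\item $E_0$ and all the boundaries $\partial E_i$ are supported in $\Tub_e(S)$; and
\item $\mass(E_i)\le(1+\eta)v$ for $i\ge1$.
\end{enumerate}
\end{prop}

\begin{proof}
Scale so that $v=1$, and put $R=\eta/2$. Choose a time $t$ as in Lemma~\ref{lem:flow} with $\eta^2/200\le\rho\le\eta^2/100$. Let $A$ be a maximal subset of $\spt T_t$ whose points are at mutual distance at least $4\rho$. These choices do not depend on $S$. We have $\spt T_t\subset\Tub_{4\rho}(A)$.

The balls $B_{2\rho}(a)$, $a\in A$, are disjoint. By Lemma~\ref{lem:flow}(3), each has $\mu$-measure at least $1/L$ for an integer $L=L(k,\eta)$. In particular $\#A\le LV$.

Join two points of $A$ if their distance is at most $10\rho$. Call $a\in A$ \emph{light} if $\mu(B_R(a))<1$, and \emph{missed} if $B_R(a)\cap S=\emptyset$. Since $12\rho\le R$, a light point has at most $L$ neighbors, counting itself. We claim that, with probability at least $1-\delta$,
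\begin{equation}\label{eq:cluster}
\mu(\Tub_R(A'))<1\quad\text{for every connected set $A'$ of missed points.}
\end{equation}

Suppose not, and take a counterexample $A'$ with the fewest points. Either it is a single point, or all its points are light. It has at most $L$ points, because any $L$ points of $A$ already give measure at least one. A connected set of at most $L$ light points is the range of a walk of $2L$ steps through light points, with pauses allowed. So $A'$ belongs to a list of at most $LV(1+L^{2L})$ sets which does not depend on $S$. A fixed set of $\mu$-measure at least one avoids $S$ with probability at most $\exp(-N/V)$. The claim follows with $C(k,\eta)=\log(L(1+L^{2L}))$.

Assume \eqref{eq:cluster}. For a generic $s\in(R+4\rho,\eta)$, the restriction $E$ of $T_t$ to $\{\dist(\cdot,S)>s\}$ is a chain with boundary in $\{\dist(\cdot,S)=s\}$. Put $E_0=T_t-E$. Each point of $\spt E$ is within $4\rho$ of some $a\in A$, and this $a$ is missed because $s-4\rho>R$.

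Let $A_1,\dots,A_\ell$ be the connected components of the set of missed points. The sets $\Tub_{4\rho}(A_i)$ have disjoint closures and cover $\spt E$. So $E$ is the sum of its restrictions $E_i$ to these sets, and each $E_i$ is a chain with $\spt\partial E_i\subset\spt\partial E$. Lemma~\ref{lem:flow}(4) and \eqref{eq:cluster} give
\[
\mass(E_i)\le\left(1-17\rho^2/R^2\right)^{-1}\le1+\eta .
\]
The remaining assertions follow from Lemma~\ref{lem:flow}(1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:carry} under \textup{(b)}]
Take $v=\omega_kr^k/(1+\epsilon)$. Choose $\eta=\eta(k,\epsilon)$ so small that $e<r$ and $(1+\eta)v<\omega_k(r-e)^k$. Condition (b) implies the hypothesis of Proposition~\ref{prop:clusters}. Apply Corollary~\ref{cor:rel} with radius $r-e$ to each $E_i$, $i\ge1$. We obtain chains $Q_i$ in $\Tub_r(\cX)$ with $E_i+\partial Q_i$ supported in $\Tub_r(S)$. Then $E_0+\sum_{i\ge1}(E_i+\partial Q_i)$ is a cycle in $\Tub_r(S)$ which is homologous to $T$ in $\Tub_r(\cX)$.
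\end{proof}

\section{Recovering Invariants of Functions}\label{sec:functions}

The following assumptions are in force in this section and the next.
\begin{itemize}
\item[\bf Ret:] The set $\cY\subset\R^m$ is compact, and $\pi:\Tub_\tau(\cY)\to\cY$ is a retraction.
\item[\bf Lip:] The functions $f,g:\cX\to\cY$ are $\kappa$-Lipschitz. By Kirszbraun's theorem \cite[2.10.43]{Fed} they have $\kappa$-Lipschitz extensions $F,G:\R^n\to\R^m$, which we fix.
\end{itemize}
The extension $F$ takes over the role played in \cite{FMN} by the nearest-point projection onto $\cX$, which is no longer available.

\begin{lem}\label{lem:bary}
Let $\bar p=\sum a_ip_i$ be a convex combination of points $p_i\in B_s(c)$. Then the segment from $\bar p$ to $c$ lies in $\bigcup_iB_s(p_i)$.
\end{lem}

\begin{proof}
For $p$ on this segment,
\[
\sum a_i|p_i-p|^2=\sum a_i|p_i-\bar p|^2+|p-\bar p|^2\le\sum a_i|p_i-c|^2<s^2.\qedhere
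\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maps}]
The vertices of a simplex of $K_r(S)$ lie in some ball $B_r(w)$, and their images under $f$ lie in $B_{\kappa r}(F(w))$. By Lemma~\ref{lem:bary}, the map $\alpha$ takes values in $U=\Tub_r(S)$, and $\psi_f$ is defined.

A partition of unity subordinate to the balls $B_r(\xi)$ defines a map $\beta:U\to K_r(S)$. Choose $u\in\HG_k(U)$ which maps to $\iota_*[\cX]$, and put $z=\beta_*u$.

Let $w\in U$. By Lemma~\ref{lem:bary}, the segment from $\alpha\beta(w)$ to $w$ lies in $U$, and the segment from $\sum\beta_\xi(w)f(\xi)$ to $F(w)$ lies in $\Tub_\tau(\cY)$. Hence $(\alpha,\psi_f)\circ\beta$ is homotopic to the restriction to $U$ of
\[
(\mathrm{id},\pi F):\Tub_r(\cX)\to\Tub_r(\cX)\times\cY .
\]
This map sends $\iota_*[\cX]$ to $(\iota,f)_*[\cX]$, which proves \eqref{eq:graph}.

If $g=f$ on $S$, then $\psi_g=\psi_f$, and so
\begin{equation}\label{eq:same}
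(\iota,g)_*[\cX]=(\iota,f)_*[\cX].
\end{equation}
Applying $\pi F\times\mathrm{id}$ gives (1). For (2), let $b\in\HG^*(\cY;\Lambda)$. Cap both sides of \eqref{eq:same} with the pullback of $b$, and project to $\Tub_r(\cX)$. The result is
\[
\iota_*(g^*b\frown[\cX])=\iota_*(f^*b\frown[\cX]).
\]
If $\iota_*$ is injective, Poincar\'e duality gives $g^*b=f^*b$. Note that $f=\pi F\circ\iota$, so $\iota_*$ is injective whenever $f_*$ is.

Finally, if $\cY$ is $(k-1)$-connected, the Hopf--Whitney theorem says that $f\mapsto f_*[\cX]$ is a bijection from homotopy classes to $\HG^k(\cX;\pi_k(\cY))\cong\HG_k(\cY)$. So (3) follows from (1).
\end{proof}

For Theorem~\ref{thm:sharp} we use Proposition~\ref{prop:clusters} directly. The two images of a missed cluster fit together into a cycle, and this cycle is too small to be essential.

\begin{proof}[Proof of the first assertion of Theorem~\ref{thm:sharp}]
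Scale both spaces so that $\kappa=\tau=1$. Apply Proposition~\ref{prop:clusters} with $v=\sigma_k/(2+\epsilon)$ and a small $\eta=\eta(k,\epsilon)$, and assume its conclusion. Suppose that $f=g$ on $S$.

We first alter $F$ and $G$ so that they agree on $\Tub_e(S)$. The function $W=(F-G)/2$ is $1$-Lipschitz and vanishes on $S$. Put $e'=\sqrt e>e$. Let $\chi(s)$ equal $0$ for $s\le e$, equal $1$ for $s\ge e'$, and equal $\log(s/e)/\log(e'/e)$ in between. Define
\[
\widetilde F=\tfrac12(F+G)+\chi(|W|)W,\qquad\widetilde G=\tfrac12(F+G)-\chi(|W|)W .
\]
These maps agree on $\Tub_e(S)$, and they differ from $F$ and $G$ by at most $e'$. Almost everywhere, the derivative of either one is a convex combination of the derivatives of $F$ and $G$, plus a term of norm at most $|W|\chi'(|W|)$. So both are $L$-Lipschitz, with $L=1+1/\log(e'/e)$.

For $i\ge1$, the chain $Z_i=\widetilde F_\#E_i-\widetilde G_\#E_i$ is a cycle, because $\partial E_i$ lies in $\Tub_e(S)$. It is supported in $\Tub_{e+e'}(\cY)$. If $\eta$ is small enough, then $e+e'<1$ and
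\[
\mass(Z_i)\le2L^k(1+\eta)v<\sigma_k(1-e-e')^k .
\]
By the second inequality in \eqref{eq:plateau}, $Z_i$ bounds in $\Tub_1(\cY)$. Also $\widetilde F_\#E_0=\widetilde G_\#E_0$. So $\widetilde F$ and $\widetilde G$ send the class of $T$ to the same element of $\HG_k(\Tub_1(\cY))$. As maps from $\Tub_e(\cX)$ to $\Tub_1(\cY)$, they are homotopic to $F$ and $G$ along straight lines. Applying $\pi$ gives $f_*[\cX]=g_*[\cX]$.
\end{proof}

\section{Bounded Noise}\label{sec:noise}

Theorem~\ref{thm:maps} tolerates errors in both the positions and the values, and these errors may be chosen by an adversary. We add one assumption.
\begin{itemize}
\item[\bf Nse:] For each $\xi\in S$ we observe points $\xi'\in\R^n$ and $y_\xi\in\R^m$ with $|\xi'-\xi|\le\nu$ and $|y_\xi-f(\xi)|\le d$, where $\kappa(r+2\nu)+d\le\tau$.
\end{itemize}
Let $K'$ be the nerve of the balls $B_{r+\nu}(\xi')$, with vertices indexed by $S$, and put $\psi'(a)=\pi(\sum a_\xi y_\xi)$.

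\begin{prop}\label{prop:noise}
Assume {\bf Ret}, {\bf Lip} and {\bf Nse}, and suppose that $S$ carries $\cX$ at scale $r$. Then $K_r(S)\subset K'$, the map $\psi'$ is defined on $K'$, and $\psi'_*z=f_*[\cX]$. Conclusions \textup{(1)--(3)} of Theorem~\ref{thm:maps} hold whenever $|g(\xi)-y_\xi|\le d$ for all $\xi\in S$.
\end{prop}

\begin{proof}
The triangle inequality gives $K_r(S)\subset K'\subset K_{r+2\nu}(S)$. By Lemma~\ref{lem:bary}, for $a\in K'$ the point $\sum a_\xi f(\xi)$ lies in $\Tub_{\kappa(r+2\nu)}(\cY)$. The segment from it to $\sum a_\xi y_\xi$ has length at most $d$, so it lies in $\Tub_\tau(\cY)$. Thus $\psi'$ is defined and is homotopic to $\psi_f$. The same applies to $g$, so \eqref{eq:graph} again gives \eqref{eq:same}.
\end{proof}

This also covers the setting of \cite{FMN}, where $\cY$ is known through an $\epsilon_\cY/2$-dense sample. Take $\nu=0$ and $2\kappa r\le\epsilon_\cY\le\tau$, and let $y_\xi$ be a point of that sample within $\epsilon_\cY/2$ of $f(\xi)$. If the vertices of a simplex lie in $B_r(w)$, then the corresponding $y_\xi$ lie in $B_{\epsilon_\cY}(F(w))$. So $\xi\mapsto y_\xi$ is a simplicial map between nerves, as in \cite{FMN}, and $\psi'$ is its realization in $\cY$.

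\section{The Limits of Reconstruction}\label{sec:limits}

\subsection{Optimality of the Constants}

Suppose that $J$ disjoint sets each have probability at most $p$. The events that $N$ samples miss them are pairwise negatively correlated. By Chebyshev's inequality,
\begin{equation}\label{eq:coupon}
\Pr(\text{all $J$ sets are hit})\le\frac1{J(1-p)^N}.
\end{equation}

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:carry}]
Let $r=1$, and let $\cX\subset\R^{k+1}$ be the sphere of large radius $R$ about the origin. Suppose that a cap of angular radius $\arcsin(1/R)$ contains no sample point. Then the ray through its center misses $\Tub_1(S)$. So no cycle in $\Tub_1(S)$ winds around the origin, and $S$ does not carry $\cX$.

Each such cap has probability $(1+o(1))/D$, and there are at least $c(k)D$ disjoint ones. If $N\le(1-\epsilon/2)D\log D$, the bound \eqref{eq:coupon} tends to zero as $R\to\infty$.
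\end{proof}

The next construction adapts the many-spheres example of \cite{BRSW} to functions.

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:sharp}]
Fix a large integer $M$, and a point $o$ on the equator $\{y_{k+1}=0\}$ of $\Sph^k$. For any $L>1$ there are $\eta>0$ and an $L$-Lipschitz map
\[
c:\{y\in\R^{k+1}:|y|\ge1-\eta\}\to\Sph^k
\]
which has degree one on $\Sph^k$ and equals $o$ on $B_\eta(o)$. To obtain it, project radially to the sphere, collapse a small cap about $o$, and stretch the meridians from $o$ uniformly.

Join the spheres $\Sph^k\times\{3i\}\subset\R^{k+2}$, $1\le i\le M$, in a chain by thin tubes, making all changes inside $B_\eta(o)\times\R$. The result is a smooth sphere $\cX_0$. Since $k\ge2$, its volume can be made as close to $M\sigma_k$ as we wish.

Assign a sign to each of the $2M$ hemispheres. Let $\Phi_i:\R^{k+1}\to\R^{k+1}$ replace $y_{k+1}$ by $\pm|y_{k+1}|$, using on each half-space the sign of the corresponding hemisphere of the $i$-th sphere. This map is $1$-Lipschitz, preserves norms, and fixes $o$. Define $f(y,t)=c(\Phi_i(y))$ on the $i$-th sphere, and $f=o$ on the tubes. For every $i$, the first formula is valid on the tubes too. Distinct spheres are farther apart than the diameter of $\Sph^k$. Hence $f$ is $L$-Lipschitz on $\cX_0$, and it becomes $1$-Lipschitz on $\cX=L\cX_0$. Taking $L$ close to one, we arrange that $|D'-M|\le1$ and that each hemisphere has probability at most $1/(2M-1)$.

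Choose the signs independently and uniformly. Changing one sign changes $f$ only on that hemisphere, and changes its degree by one. So, given that some hemisphere is missed, any rule errs with probability at least $1/2$. If $N\le(2-\epsilon)D'\log D'$, then by \eqref{eq:coupon} some hemisphere is missed with probability tending to one as $M\to\infty$. For large $M$, some choice of signs therefore gives error probability at least $1/3$.
\end{proof}

The size of $M$ needed here does not depend on $k$. Since $\sigma_k/\omega_k=O(\sqrt k)$, the bound (a) of Theorem~\ref{thm:carry}, with $r=\tau/\kappa$ and fixed confidence, is optimal for finding degrees up to a factor polynomial in $k$.

\subsection{What Volume Cannot Control}

The proof of Theorem~\ref{thm:converse} is a relative version of the collapsing argument in Babenko's converse to the systolic inequality \cite{Bab}.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
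Choose a smooth triangulation of $\cY\times\cY$ in which the diagonal $\Delta$ is a subcomplex. Let $A$ be the union of $\Delta$ and the $(k-1)$-skeleton. We claim that $(f,g)$ is homotopic to a map into $A$.

If $k=2$, then $f_*[\cM]=g_*[\cM]$ implies that $f$ and $g$ are homotopic, and the claim follows. If $k\ge3$, then $A$ is simply connected and the pair $(\cY\times\cY,A)$ is $(k-1)$-connected. The only obstruction lies in
\[
\HG^k(\cM;\pi_k(\cY\times\cY,A))\cong\HG_k(\cY\times\cY,A).
\]
By the relative Hurewicz theorem, it is the image of $(f,g)_*[\cM]$. It vanishes because this class comes from $\Delta$.

Thus $(f,g)$ is homotopic to a map $h=(f',g'):\cM\to A$ which is simplicial for a smooth triangulation of $\cM$. By first making the map constant on a small ball, we may assume that $h$ sends some $k$-simplex $\Omega$ to a vertex of $\Delta$. Let $b:\cM\to\R^k$ be a smooth map supported in $\Omega$ which has rank $k$ somewhere. Let $j$ be a smooth embedding of $\cM$ in a Euclidean space. For $s\in(0,1]$, let $\cX_s$ be the image of the bi-Lipschitz embedding $(f',g',b,sj)$. On $\cX_s$, the maps $f'$ and $g'$ are coordinate projections, so they are $1$-Lipschitz.

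As $s\to0$, the Jacobian of the embedding decreases to that of $(h,b)$. So the volume of $\cX_s$ stays bounded above, and $\Omega$ keeps it bounded away from zero. On any $k$-simplex where $f'\ne g'$ somewhere, $b$ vanishes and $h$ maps into the $(k-1)$-skeleton. The volume of such a simplex in $\cX_s$ therefore tends to zero.
\end{proof}

\begin{rem}\label{rem:unknown}
The class $z$ cannot be found from the sample alone. Join $\Sph^k\times\{0\}$ to $\Sph^k\times\{3\}$ by a thin tube in $B_\eta(o)\times\R$, and put $f(y,t)=c(y)$, with $c$ as above. In codimension two, the tube can be attached so as to give the two spheres either relative orientation. The resulting degrees are $0$ and $\pm2$. The two distributions of $N$ labelled samples become arbitrarily close in total variation as the tube shrinks.
\end{rem}

\section{A Proof of the Heavy Ball Lemma}\label{sec:heavy}

Lemma~\ref{lem:flow}(2) already moves a cycle into the region where a \emph{Gaussian} average of its mass is large. To replace the Gaussian by a ball without losing a constant, we assemble the translates of $T$ into a cycle of higher dimension. Its Gaussian averages will be controlled by the ball averages of $T$. We flow this cycle and then take a slice.

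We may assume that $k<n$, since otherwise $T=0$. Rescale so that
\[
r>1\qquad\text{and}\qquad\theta r^k<1,
\]
and write $\mu=\|T\|$.

\subsection{A Cycle of Translates}

Put $q=k+n+2$. The construction depends on two large parameters, $R\ge10\sqrt q$ and $\lambda\ge1$. Let $\Sigma$ be the boundary of the cylinder
\[
\{(v,h)\in\R^{n+2}\times\R:|v|\le R,\ 0\le h\le R\},
\]
regarded as an $(n+2)$-cycle. For $v\in\R^{n+2}$, let $v'\in\R^n$ consist of its first $n$ coordinates, and put
\[
a(v)=\max\{|v|,1/R\},\qquad\gamma(v)=v'/a(v).
\]
Then $|\gamma|\le1$, and the derivative of $\gamma$ has norm at most $1/a(v)$.

We use the theorem of Archimedes that the projection $\Sph^{n+1}\to\R^n$ sends the uniform measure to the uniform measure on the unit ball, and that $\sigma_{n+1}=2\pi\omega_n$. Thus, if $v\ne0$ is rotated uniformly at random, $\gamma(v)$ has a density bounded by
\begin{equation}\label{eq:arch}
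\omega_n^{-1}\left(a(v)/|v|\right)^n .
\end{equation}

Define a bi-Lipschitz map and a $q$-cycle by
\[
\Phi(y,v,h)=\left(\lambda(y-\gamma(v)),\,v,\,h\right),\qquad Z=\Phi_\#(T\times\Sigma).
\]
At a point where $T$ has tangent plane $P$, the Jacobian of $\Phi$ along $T\times\Sigma$ is $\lambda^k\det(I+\lambda^2A^*A)^{1/2}$. Here $A$ is the derivative of $\gamma$ along $\Sigma$, followed by projection to $P^\perp$. Since $A$ has rank at most $n-k$ and norm at most $1/a(v)$, this Jacobian is at most
\begin{equation}\label{eq:jac}
\lambda^n\left(\lambda^{-2}+a(v)^{-2}\right)^{(n-k)/2}.
\end{equation}
Let
\[
\Theta(x)=(2\pi)^{-q/2}\int e^{-|x'-x|^2/2}\,d\|Z\|(x').
\]

\begin{prop}\label{prop:density}
Fix $\theta'$ with $\theta r^k<\theta'<1$. If $R$ is large enough, and then $\lambda$ is large enough, we have $\Theta(\lambda w,v_0,h_0)\le\theta'$ whenever $w\notin\cH$, $|v_0|\le R^{-2}$ and $|h_0|\le R/2$.
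\end{prop}

\begin{proof}
Define a function $G$ on $\Sigma$ to be $e^{1/R}e^{-|v|^2/2}$ on the bottom face $\{h=0\}$, and $e^{-R^2/8}$ elsewhere. For $v_0$ and $h_0$ as stated,
\[
e^{-(|v-v_0|^2+|h-h_0|^2)/2}\le G(v,h)\qquad\text{on }\Sigma .
\]
The area formula and \eqref{eq:jac} show that $\Theta(\lambda w,v_0,h_0)$ is at most
\[
(2\pi)^{-q/2}\iint\lambda^ne^{-\lambda^2|y-w-\gamma(v)|^2/2}\;G\,\left(\lambda^{-2}+a^{-2}\right)^{(n-k)/2}\,d\|\Sigma\|\,d\mu(y).
\]
The functions $G$ and $a$, and the measure $\|\Sigma\|$, are invariant under rotations of $v$. So we may replace the first factor of the integrand by its average over rotations. By \eqref{eq:arch}, this average is always at most $(2\pi)^{n/2}\omega_n^{-1}(a/|v|)^n$. For $y\notin B_r(w)$ it is also at most $\lambda^ne^{-\lambda^2(r-1)^2/2}$. Therefore
\begin{equation}\label{eq:theta}
\Theta(\lambda w,v_0,h_0)\le I(R,\lambda)\,\mu(B_r(w))+C(n,k,R)\,\mass(T)\,\lambda^ne^{-\lambda^2(r-1)^2/2},
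\end{equation}
where
\[
I(R,\lambda)=\frac{(2\pi)^{-k/2-1}}{\omega_n}\int G\,\Big(\frac a{|v|}\Big)^n\left(\lambda^{-2}+a^{-2}\right)^{(n-k)/2}d\|\Sigma\| .
\]

The function $|v|^{-n}$ is integrable on $\Sigma$, which has dimension $n+2$. So, by dominated convergence, the last integral tends to $\int Ga^k|v|^{-n}\,d\|\Sigma\|$ as $\lambda\to\infty$. Now let $R\to\infty$. The top and the side of $\Sigma$ contribute at most $e^{-R^2/8}$ times a polynomial in $R$. The contribution of the bottom face tends to
\[
\int_{\R^{n+2}}|v|^{k-n}e^{-|v|^2/2}\,dv=\sigma_{n+1}\int_0^\infty s^{k+1}e^{-s^2/2}\,ds=2\pi\omega_n\,2^{k/2}\,\Gamma(k/2+1).
\]
Hence
\[
\lim_{R\to\infty}\lim_{\lambda\to\infty}I(R,\lambda)=\frac{\Gamma(k/2+1)}{\pi^{k/2}}=\frac1{\omega_k}.
\]
If $w\notin\cH$, then $\mu(B_r(w))\le\theta r^k\omega_k$. For fixed $R$, the last term in \eqref{eq:theta} tends to zero as $\lambda\to\infty$, and it does not depend on $w$. The proposition follows.
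\end{proof}

\subsection{Flowing and Slicing}

Fix $R$ and $\lambda$ as in Proposition~\ref{prop:density}, with $\lambda$ so large that $1+2\sqrt q/\lambda<r$. Apply Lemma~\ref{lem:flow} to $Z$ at an admissible time $t<1/2$ for which $(2t)^{-q/2}\theta'<1$. We obtain a cycle $Z_t$ and a chain $Q$ with
\[
\partial Q=Z-Z_t,\qquad\spt Q\subset\Tub_{2\sqrt q}(\spt Z).
\]
The Gaussian integral in Lemma~\ref{lem:flow}(2) is at most $(2t)^{-q/2}\Theta(x)$. So Proposition~\ref{prop:density} gives
\begin{equation}\label{eq:inH}
(\lambda w,v_0,h_0)\in\spt Z_t,\quad|v_0|\le R^{-2},\quad|h_0|\le R/2\qquad\Longrightarrow\qquad w\in\cH .
\end{equation}

Slice $Q$, $Z$ and $Z_t$ by $\{v=v_0\}$, for a generic $v_0$ with $|v_0|<R^{-2}$. The slices have dimensions $k+1$, $k$ and $k$. They are far from the side of the cylinder, so they are supported where $|h|<2\sqrt q$ or $|h-R|<2\sqrt q$. These two regions have disjoint closures, so keeping only the part in the first one commutes with taking boundaries. Keep that part, and push it to $\R^n$ by the map $(\lambda w,v,h)\mapsto w$.

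Up to sign, $Z$ yields the translate $T'$ of $T$ by the vector $-\gamma(v_0)$. By \eqref{eq:inH}, $Z_t$ yields a cycle $T''$ supported in $\cH$. With suitable orientations, $Q$ yields a chain with boundary $T'-T''$. Since $|\gamma|\le1$, this chain lies within $1+2\sqrt q/\lambda<r$ of $\spt T$. Finally, translation along a segment of length $|\gamma(v_0)|\le1$ shows that $T$ is homologous to $T'$ in $\Tub_r(\spt T)$. Thus $T$ is homologous there to $T''$, and Lemma~\ref{lem:heavy} is proved. \qed

\end{document}
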